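# A Short Proof of the $O(n^2\sqrt m)$ Bound for the Largest-Label Preflow-Push Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tunçel proved that the largest-label preflow-push algorithm makes $O(n^2\sqrt m)$ nonsaturating pushes on a network with $n$ nodes and $m$ edges, whichever eligible edges it pushes along. We give a short proof that needs neither a division into phases nor the potential function of Cheriyan and Mehlhorn. Each nonsaturating push is given an integer age. At most $4nm$ pushes have any one age, and the ages of the pushes from any one node sum to less than $2n^2$. The bound follows at once.

**Key Words.** Maximum flow, Preflow-push algorithm, Largest-label rule, Analysis of algorithms.

## 1. Introduction

The main difficulty in analyzing the preflow-push algorithm of Goldberg and Tarjan [GT] is to count its nonsaturating pushes. Cheriyan and Maheshwari [CMa] obtained the bound $O(n^2\sqrt m)$ for the version that always works at an active node of largest label and pushes along current edges. Tunçel [T] showed that the bound holds for every choice of eligible edges. Cheriyan and Mehlhorn [CMe] later gave a proof by a potential function. Theirs is the simplest earlier proof that we know of; see [Ta] for an exposition. Both [T] and [CMe] cut the execution into phases and examine the pushes made by different nodes within one phase.

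We prove Tunçel's theorem by looking at one node at a time. A node cannot be selected while excess is descending toward it. So if it passes on excess that has descended $k$ levels, the largest active label must have climbed $k$ levels since the node's previous nonsaturating push. The total climb is less than $2n^2$, and hence no node can do this often.

Following excess along nonsaturating pushes is an idea of [CMa], and our count of the short descents is essentially the one in [T]. Our contribution is the treatment of the long descents (Lemma 2.3), which we have not seen elsewhere. The paper is self-contained. A reader who knows the basic bounds of [GT] can start at Definition 2.3.

## 2. Maximum-Flow Problem

Consider a digraph $G=(V,E)$, without loops or parallel edges, with source $s$ and sink $t$. Put $n=|V|$ and $m=|E|\ge 1$, so that $m\le n^2$. Each ordered pair of nodes has a real capacity $u(v,w)\ge0$, which is zero outside $E$.

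**DEFINITION 2.1.** A *preflow* is a function $f\colon V\times V\to\mathbb R$ with $f(v,w)=-f(w,v)$ and $f(v,w)\le u(v,w)$ for all $v,w$, whose *excess* $e_f(v)=\sum_w f(w,v)$ is nonnegative at every $v\ne s$. A node $v\notin\{s,t\}$ is *active* if $e_f(v)>0$. A preflow without active nodes is a *flow*, and a flow maximizing $e_f(t)$ is a *maximum flow*.

**DEFINITION 2.2.** A pair $(v,w)$ is a *residual edge* if $u_f(v,w)=u(v,w)-f(v,w)$ is positive. Given integer *labels* $d$ on the nodes, a residual edge $(v,w)$ is *eligible* if $d(v)=d(w)+1$.

The *largest-label preflow-push algorithm* is the following.

> **INITIALIZE.** Set $f(s,w):=u(s,w)$ and $f(w,s):=-u(s,w)$ for all $w$, and $f:=0$ elsewhere. Set $d(s):=n$, and $d(v):=0$ for $v\neq s$.
>
> **PUSH$(v,w)$.** Add $\delta=\min\{e_f(v),u_f(v,w)\}$ to $f(v,w)$ and subtract it from $f(w,v)$.
>
> **RELABEL$(v)$.** Set $d(v):=1+\min\{d(w) : (v,w)\text{ is residual}\}$.
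>
> **MAIN LOOP.** While there is an active node, select any active node $v$ of largest label. If an eligible edge leaves $v$, push along any such edge. Otherwise relabel $v$.

A *step* is one iteration of the main loop. We write $d_{\max}$ for the largest label of an active node; its value *at* a step is its value just before that step. A push along $(v,w)$ is *saturating* if it leaves $u_f(v,w)=0$, and *nonsaturating* if it does not. A nonsaturating push moves all the excess of $v$, so it makes $v$ inactive.

The first lemma collects the standard facts from [GT] on which the earlier analyses also rest. They do not depend on the largest-label rule.

**LEMMA 2.1.** *Labels never decrease and stay below $2n$. There are at most $4nm$ relabels and saturating pushes in total. If the algorithm stops, $f$ is a maximum flow.*

**PROOF.** Pushes keep $f$ a preflow. Let $v$ be active, and let $X$ be the set of nodes reachable from $v$ by residual edges. Then $f(y,x)=-u(x,y)\le0$ for $x\in X$ and $y\notin X$, so $\sum_{x\in X}e_f(x)\le 0$. As $e_f(v)>0$, this forces $s\in X$. In particular, relabels are well defined.

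By induction on the steps, $d(v)\le d(w)+1$ for every residual edge $(v,w)$, and every relabel raises a label. Indeed, a push can create only a residual edge that leads to a higher label, and a relabel raises $d(v)$ exactly as far as the inequalities allow. The residual path to $s$ now gives $d(v)\le 2n-1$ for every active node $v$, including one that has just been relabeled. Since $d(s)=n$ and $d(t)=0$, there is no residual path from $s$ to $t$, so a final flow is maximum.

An active node is the head of an edge of $E$, so there are fewer than $2nm$ relabels. Between two saturating pushes along $(v,w)$ there is a push along $(w,v)$, so $d(v)$ grows by at least 2. Thus each of the at most $2m$ pairs that can be residual has at most $n$ saturating pushes. □

We now count the nonsaturating pushes.

**DEFINITION 2.3.** The *parent* of a nonsaturating push $p$ from $v$ is the last earlier step that relabels $v$ or pushes into $v$. If the parent is a relabel or a saturating push, the *age* of $p$ is 0. Otherwise it is one more than the age of the parent.

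The parent exists because $d(v)$ starts at 0 and is positive at $p$. Between the parent and $p$, the node $v$ receives nothing, yet it has excess at $p$. Therefore:

> $(*)$ Between the parent and $p$, the node $v$ stays active and keeps its label. In particular, $p$ is the first nonsaturating push from $v$ after the parent.

**LEMMA 2.2.** *At most $4nm$ nonsaturating pushes have any given age.*

**PROOF.** A step relabels or pushes into just one node, so by $(*)$ it is the parent of at most one push. The claim follows for age 0 from Lemma 2.1, and for larger ages by induction. □

**LEMMA 2.3.** *The ages of the nonsaturating pushes from any one node $v$ sum to less than $2n^2$.*

**PROOF.** A push never increases $d_{\max}$, and a relabel increases it only as much as it increases a label. So the increases of $d_{\max}$ total less than $2n^2$. Let $p$ be a nonsaturating push from $v$ of age $k\ge1$. Let $q$ be the previous nonsaturating push from $v$, or the start of the main loop if there is none. It suffices to show that the increases of $d_{\max}$ between $q$ and $p$ total at least $k$.

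Let $\ell$ be the label of $v$ at $p$, and follow parents back to obtain pushes $p_0,p_1,\dots,p_k=p$, each the parent of the next. By $(*)$, the push $p_i$ is made from a node of label $\ell+k-i$, and for $i\ge1$ this node has been active with that label since $p_{i-1}$. Hence $d_{\max}>\ell\ge d(v)$ at every step from $p_0$ through $p_{k-1}$, and none of these steps selects $v$. As $p$ is the first nonsaturating push from $v$ after $p_{k-1}$, it follows that $q$ precedes $p_0$. But $d_{\max}=d(v)\le\ell$ at $q$, while $d_{\max}=\ell+k$ at $p_0$. □

**THEOREM 2.1.** *The largest-label preflow-push algorithm makes at most $10n^2\sqrt m$ nonsaturating pushes, however it breaks ties between nodes and chooses among eligible edges.*

**PROOF.** Let $K=\lceil n/\sqrt m\,\rceil\le 2n/\sqrt m$. By Lemma 2.2, at most $4nmK\le 8n^2\sqrt m$ pushes have age less than $K$. By Lemma 2.3, at most $n\cdot 2n^2/K\le 2n^2\sqrt m$ have age $K$ or more. □

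**COROLLARY 2.1.** *Suppose that the total time spent choosing eligible edges, or finding that there are none, is $O(nm+N)$, where $N$ is the number of nonsaturating pushes. Then the largest-label algorithm can be implemented to find a maximum flow in $O(n^2\sqrt m)$ time.*

**PROOF.** Keep the active nodes in one list per label, with a pointer to the list for $d_{\max}$. The pointer moves up fewer than $2n^2$ places in all, so it makes $O(n^2)$ moves. A push takes constant time. Relabels scan the edges at each node fewer than $2n$ times, which takes $O(nm)$ time. The total is $O(n^2+nm+N)=O(n^2\sqrt m)$, and the output is a maximum flow by Lemma 2.1. □

The hypothesis on choosing edges is the one made in [T]. It holds, for example, for current edges [GT].

It remains to compare the proofs. The sequence $p_0,\dots,p_k$ is essentially the *trace* of a flow atom in [CMa]. As explained in [T], that analysis rests on certain traces being node-disjoint when current edges are used. To allow arbitrary edges, Tunçel turns to the *future courses* of atoms. He specifies how atoms are born, merge, and die, and proves that coexisting atoms have future courses that are node-disjoint except at their ends. He then bounds the number of long courses in a phase and multiplies by the number of phases. His disjointness lemma and our Lemma 2.3 both exploit the fact that higher excess blocks a lower node. We use this fact to show that traces ending with a push from the same node are disjoint *in time*. It then does not matter whether they share nodes, or how atoms merge.

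The potential of [CMe] is, up to scaling, the sum over active nodes $v$ of the number of nodes with label at most $d(v)$. That proof bounds the effect of each of the three kinds of operation on the potential and bounds the number of phases. It then shows that a phase with many nonsaturating pushes takes place at a label shared by many nodes, so that each of these pushes lowers the potential substantially. We retain two of its ingredients, both also present in [T]: the bound on the total increase of $d_{\max}$, from which the number of phases is derived, and the final balancing of two terms. Parents and ages replace both the potential and the phases.

## 3. Conclusion

The $O(n^2\sqrt m)$ bound comes from sorting the nonsaturating pushes in two ways, by age and by node. The count by age holds for every preflow-push selection rule. The largest-label rule enters the count of pushes only in Lemma 2.3. Neither count refers to the way edges are chosen, which explains why the bound is independent of that choice.
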